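# Deciding Termination of Real and Rational Loops with Two Variables per Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear-constraint loop is a system of non-strict linear inequalities, with rational coefficients, between the present and the next values of its variables. We study such loops over the reals and the rationals when each inequality has at most two variables. We decide in polynomial time whether the loop terminates from every state; with three variables per inequality this problem is coNP-complete. Our main result is that termination from an arbitrary rational polyhedron of initial states is decidable as well; with three variables per inequality this problem contains the open Positivity Problem. We also extend Shostak's satisfiability criterion to countable systems. Assuming Schanuel's conjecture, this yields a decision procedure over the reals for translation-invariant two-variable systems indexed by $\mathbb Z^d$.

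**Keywords:** linear inequalities, loop termination, loop residue, periodic graph, polynomial time, decidability.

## 1 INTRODUCTION

This paper carries the method of residues from finite systems of inequalities to the infinite systems that describe the executions of a program loop. The first section of this chapter states the problems, the earlier work and our results. The second introduces the graph on which all our arguments take place, and the third fixes the model of computation.

### 1.1 Loops of Linear Inequalities

A *loop* $S$ is given by rational $m\times n$ matrices $A,B$ and a rational vector $c$. A *run* is an infinite sequence of vectors with

$$Ax(t)+Bx(t+1)\le c\qquad(t=0,1,2,\dots).\tag{1}$$

The loop *terminates* if it has no run. It *terminates from* a set $Q$ if it has no run with $x(0)\in Q$. We call $S$ an LI($k$) loop if every row of $(A\ B)$ has at most $k$ non-zero entries. The number $n$ is unrestricted, and a state may have many successors. A *polyhedron* will mean a set defined by finitely many strict or non-strict linear inequalities, each with any number of variables.

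Aspvall and Shiloach [AS], building on Shostak [S], solved finite LI(2) systems in polynomial time. They cited program verification as an application, and they raised the possibility of a difference in complexity between LI(2) and LI(3). For finite systems Khachiyan [K] placed both problems in P. For loops we shall find that the two cases do differ, unless P = NP.

Termination of loops with deterministic affine updates was decided by Tiwari [T] over the reals and by Braverman [B] over the rationals. General real loops with $n=2$ were treated in [GLOW], and in polynomial time in [GK]. Karimov, Ouaknine and Worrell [KOW] proved decidability for all $n$ over both fields, and [X] shows that both problems are coNP-complete. Since partial sums can be named by new variables, this hardness holds for LI(3) loops.

Those results let the initial state be arbitrary, whereas a loop in a program is entered from a restricted set. Termination from a single state already includes the Positivity Problem for linear recurrences, whose decidability is open (see the survey [BGOW]). Again three variables per inequality suffice. The closest positive result is due to Bozga, Iosif and Konečný [BIK]. They compute the terminating states of integer loops whose constraints are *octagonal*, that is, of the form $\pm x\pm y\le c$.

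General coefficients bring new difficulties. Consider

$$x(t+1)=2x(t),\qquad y(t+1)=y(t)/2,\qquad x(t)+y(t)\ge1 .$$

The states that start a run form a region with infinitely many sides. The line $x=0$ misses this region, although it contains starting points of executions of every finite length.

We prove the following theorems.

**Theorem 1.** *Termination of LI(2) loops is decidable in polynomial time. The answer is the same over $\mathbb R$ and over $\mathbb Q$.*

**Theorem 2.** *Given an LI(2) loop and a rational polyhedron $Q$, it is decidable whether the loop terminates from $Q$. The answer is the same over $\mathbb R$ and over $\mathbb Q$.*

A *periodic LI(2) system on $\mathbb Z^d$* has real unknowns $x_i(z)$, where $1\le i\le n$ and $z\in\mathbb Z^d$. It consists of finitely many rational inequalities $ax_i(z)+bx_j(z+\delta)\le c$, each imposed for all $z$. Periodic graphs of this kind, without multiplicative coefficients, are studied in [KMW, CM].

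**Theorem 3.** *If Schanuel's conjecture holds, satisfiability of periodic LI(2) systems on $\mathbb Z^d$ is decidable, with $d$ part of the input.*

Section 5.2 shows that removing the hypothesis, even for $d=2$, would solve an open decision problem about logarithms.

### 1.2 Outline of the Method

We use the doubling of variables found in [HMNT]. The *literals* are the $\nu=2n$ expressions $\pm x_i$, and $\bar v$ denotes $-v$. Inequalities without variables are checked and discarded. Every other inequality can be written

$$\alpha u(t+i)+\beta v(t+j)\le c,\qquad \alpha,\beta>0,\quad i,j\in\{0,1\},$$

with literals $u,v$; a single term is split into halves. The graph $G(S)$ has the literals as vertices and two arcs for this inequality:

- an arc $e$ from $\bar u$ to $v$, with *delay* $j-i$ and *residue* $e(\xi)=(\al\!\!\phantom{}\,\!\!\phantom{}\xi+c)/\beta$, that is, $\alpha\xi/\beta+c/\beta$;
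- its *mirror* $e^*$ from $\bar v$ to $u$, with delay $i-j$ and residue $e^*(\xi)=-e^{-1}(-\xi)$.

The residue $P(\xi)$ of a walk $P$ is obtained by applying the residues of its arcs in order. It is an increasing affine map. Its slope is the *gain* $\gamma(P)$, and $\delta(P)$ is the sum of the delays. The mirror walk $P^*$ has residue $-P^{-1}(-\xi)$. Juxtaposition $PP'$ means $P$ followed by $P'$. A *cycle* is a non-empty closed walk with a specified initial vertex, and it is *simple* if it repeats no other vertex. If $\gamma(C)\ne1$, then $\varphi(C)$ denotes the fixed point of the residue.

The *unrolled graph* has *nodes* $(v,t)$, where $t\ge0$ is the *level*. For each $t\ge 0$ it has a copy of $e$ from $(\bar u,t+i)$ to $(v,t+j)$ and a copy of $e^*$ from $(\bar v,t+j)$ to $(u,t+i)$. A *solution* is a real function $w$ on the nodes with $w(q)\le e(w(p))$ for every arc $e$ from $p$ to $q$.

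For $p=(v,t)$ put $\bar p=(\bar v,t)$ and $w^*(p)=-w(\bar p)$. If $w$ is a solution, so is $w^*$. Runs are exactly the solutions with $w=w^*$. Hence *every solution $w$ gives a run* $(w+w^*)/2$.

We need Shostak's theorem in the following standard form.

**Theorem 4** [S]. *Let a finite graph have increasing affine residues. If no values on the vertices satisfy $w(v)\le e(w(u))$ for all arcs $e=(u,v)$, then the graph contains one of the following:*

*(a) a cycle with residue $\xi+c$, where $c<0$;*

*(b) cycles $C,C'$ with $\gamma(C)<1<\gamma(C')$, and a walk $W$ from the initial vertex of $C$ to that of $C'$ with $W(\varphi(C))<\varphi(C')$.*

Chapter 2 compares gains with delays to find the literals that can grow exponentially. Once these have been dealt with, a single linear program remains.

Chapter 3 shows that the cycles of a walk can be sorted without weakening its residue. This reduces Theorem 2 to finitely many unknowns, constrained by concave functions that may have infinitely many linear pieces. Chapter 4 determines the structure of these functions and solves the resulting systems. Chapter 5 treats $\mathbb Z^d$.

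### 1.3 Representation and Complexity Measure

Rational numbers are written in binary, and time is measured on a Turing machine. We give no time bound for Theorems 2 and 3. Theorems 1 and 2 use no unproved hypothesis, and their proofs do not depend on [KOW] or [X].

## 2 TERMINATION FROM ALL STATES

We first classify the literals by the growth that the cycles permit. We then give the algorithm and prove Theorem 1.

### 2.1 Behaviour of Cycles over Time

Call a cycle *short* if it has at most $\nu$ arcs. Fix an integer $\rho_0>1$ that exceeds $\gamma(C)^{1/\delta(C)}$ for every short cycle with $\delta(C)\ne0$.

The *rate* $\rho(v)$ is the minimum of $\rho_0$ and the numbers $\gamma(C)^{1/\delta(C)}$, where $C$ ranges over the short cycles of positive delay from which $v$ can be reached. The rate does not increase along arcs, so a cycle has a well-defined rate $\rho(C)$.

A vertex $v$ is *slow* if $\rho(v)\le1$, or if $v$ can be reached from a short cycle with $\gamma(C)<\rho(C)^{\delta(C)}$. Otherwise it is *fast*. Every predecessor of a fast vertex is fast. An arc with a fast tail is *critical* if it lies on a short cycle with $\gamma(C)=\rho(C)^{\delta(C)}$, and *loose* if it does not.

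**Lemma 1.** *If $w$ is a solution and $v$ is slow, then $w(v,t)\le O(t)$.*

*Proof.* Upper bounds of the form $O(t)$, or $O(\rho^t)$ with $\rho>1$, pass along arcs. A cycle at $u$ with delay $\delta>0$ and gain $\gamma$ gives $w(u,t+\delta)\le\gamma w(u,t)+O(1)$ for large $t$. This implies $w(u,t)\le O(t)$ if $\gamma\le1$, and $w(u,t)\le O(\gamma^{t/\delta})$ if $\gamma>1$. The case $\rho(v)\le1$ follows.

Otherwise $v$ is reached from a short cycle at some vertex $u$ with $\gamma<\rho^\delta$, where $\rho=\rho(u)>1$. The definition of the rate forces $\delta\le0$, so $\gamma<1$. Let $\varphi$ be the fixed point. For large $t$ and all $k$,

$$w(u,t)\le\varphi+\gamma^k\bigl(w(u,t+k|\delta|)-\varphi\bigr).$$

If $\delta=0$, letting $k\to\infty$ gives $w(u,t)\le\varphi$. If $\delta<0$, then $\rho<\gamma^{1/\delta}<\rho_0$, so the first paragraph gives $w(u,t)\le O(\rho^t)$. Since $\gamma\rho^{|\delta|}<1$, the same limit gives $w(u,t)\le\varphi$. □

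**Lemma 2.** *Every cycle of critical arcs satisfies $\gamma(C)=\rho(C)^{\delta(C)}$. Moreover, there is a rational function $h$ on the nodes with the following property. For a copy of an arc $e$ from $p$ to $q$, the quantity $\gamma(e)h(p)-h(q)$ is zero if $e$ is not loose. If $e$ is loose, it is positive and grows exponentially with the level.*

*Proof.* Take a strongly connected component of fast vertices, of rate $\rho$. Give each arc in it the weight $\gamma(e)\rho^{-\delta(e)}$. The product of the weights along a cycle is at least 1. Let $d(u,v)$ be the least product along a walk from $u$ to $v$, and put $\pi(v)=\sum_u d(u,v)$.

For an arc $e=(v,v')$ we have $d(u,v')\le\gamma(e)\rho^{-\delta(e)}d(u,v)$. If $e$ is critical, equality holds for every $u$, because some walk from $v'$ back to $v$ has the reciprocal weight. If $e$ is loose, the inequality is strict for $u=v'$. Thus $\pi(v')\rho^{\delta(e)}\le\gamma(e)\pi(v)$, with equality exactly for the critical arcs. The first assertion follows.

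Put $h(v,t)=M\pi(v)\rho^t$ on this component, and $h=0$ on slow vertices. Let the constants $M>0$ decrease rapidly along a topological order of the components. Since rates do not increase along arcs, there is a $\theta<1$ with $h(q)\le\theta\gamma(e)h(p)$ on all copies of loose arcs. On all other arcs $h(q)=\gamma(e)h(p)$.

Finally, consider the connected components formed in the unrolled graph by the critical arcs, counting isolated nodes as components. On each of them $h$ is a real multiple of a rational function. Multiply it by a factor in $[1,\theta^{-1/2}]$ that makes it rational. The required properties survive. □

**Lemma 3.** *If $S$ has a run, there are values $\kappa(v)$ with $\kappa(v)\le e(\kappa(u))$ for all critical arcs $e=(u,v)$.*

*Proof.* Let $w$ be a run, and suppose that the critical arcs contain one of the configurations of Theorem 4. The arcs involved have a common rate $\rho>1$. In case (a) the cycle has delay 0 by Lemma 2, so it contradicts $w$ directly.

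In case (b) we have $\delta(C)<0<\delta(C')$. Passing to powers, assume that $-\delta(C)=\delta(C')=N$. The gains are then $\rho^{-N}$ and $\rho^{N}$. Let $W$ lead from $u$ to $v$. The walk $C^kWC'^k$ can start at $(u,t)$ whenever $t-kN$ is large enough. It gives

$$w(v,t+\delta(W))-\gamma(W)w(u,t)\le\rho^{Nk}\bigl(W(\varphi(C))-\varphi(C')\bigr)+O(1).$$

So the left side tends to $-\infty$ with $t$.

Every critical arc lies on a cycle of critical arcs, so some walk $X$ of critical arcs leads from $v$ to $u$. Add copies of $C$ or $C'$ to $X(WX)^{N-1}$ to obtain a walk $W'$ with $\delta(W')=-\delta(W)$. By Lemma 2, $\gamma(W')=1/\gamma(W)$. The inequality given by $W'$ bounds the left side from below, a contradiction. □

### 2.2 The Algorithm

A run of the form $b+ts$ is called *straight*. Such a run exists if and only if the linear program

$$(A+B)b+Bs\le c,\qquad(A+B)s\le0\tag{2}$$

is feasible. The next lemma is the analogue, for linear growth, of the fact that a bounded run implies a constant one [LH].

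**Lemma 4.** *A loop that has a run with $\|x(t)\|=O(t)$ has a rational straight run.*

*Proof.* If (2) is infeasible, Farkas' lemma gives row vectors $y,z\ge0$ with $y(A+B)=0$, $yB+z(A+B)=0$ and $yc<0$. Multiplying (1) by $y$ gives $yBx(t)\le t\,yc+O(1)$. Multiplying it by $z$ gives

$$zB\bigl(x(t+1)-x(t)\bigr)\le zc+yBx(t).$$

Hence $zBx(t)$ decreases at least quadratically, a contradiction. □

**Algorithm 1** *(Remove the Loose Inequalities).* The input is an LI(2) loop $S$.

*Step 1.* [Classify.] Find the rates, the fast vertices and the loose arcs of $G(S)$.

*Step 2.* [Delete.] Remove every inequality at least one of whose two arcs is loose. Call the remaining loop $S_0$.

*Step 3.* [Solve.] Report that $S$ has a run if (2) is feasible for $S_0$. Otherwise report that $S$ terminates. □

*Proof of Theorem 1.* Suppose that $b+ts$ is a rational straight run of $S_0$. With $h$ as in Lemma 2, put

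$$x_i(t)=b_i+ts_i+h(x_i,t)-h(\bar x_i,t).$$

The terms in $h$ add to the slack of each inequality a positive combination of the quantities $\gamma(e)h(p)-h(q)$ for its two arcs. This addition is zero for the inequalities of $S_0$ and grows exponentially for the others. A tail of $x$ is therefore a rational run of $S$.

Conversely, let $w$ be a real run of $S$. Let $F$ be the set of fast vertices and $\bar F$ the set of their negations. Both are unions of strongly connected components of $G(S)$. An arc of $G(S_0)$ that meets $F$ has a fast tail and is not loose, so it is critical. Likewise, an arc of $G(S_0)$ that meets $\bar F$ is the mirror of a critical arc. Hence no arc of $G(S_0)$ joins two of the three sets $F$, $\bar F\setminus F$ and the remaining vertices.

On these three sets use $\kappa(v)$, $-\kappa(\bar v)$ and $w(v,t)$ respectively, with $\kappa$ from Lemma 3. This is a solution for $S_0$. On the third set both $v$ and $\bar v$ are slow, so Lemma 1 gives $|w(v,t)|=O(t)$. Thus $S_0$ has a run of linear growth, and Lemma 4 shows that Step 3 reports a run.

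It remains to bound the time. For Step 1 it suffices to know the least gain of a walk with given ends, given length at most $\nu$, and given delay. Dynamic programming finds these gains in $O(mn^3)$ operations on numbers of polynomial length. Rates are compared by raising rational numbers to powers at most $\nu$. Step 3 takes polynomial time by [K]. □

## 3 REDUCING A RUN TO ITS FIRST STATES

Call a node *low* if its level is at most $\nu$. In this chapter we characterize the values on the low nodes that extend to a run. The first section puts walks into a normal form, and the second uses it to construct the run.

### 3.1 Sorting the Cycles of a Walk

A *presentation* of a walk is a factorization

$$W_0C_1^{k_1}W_1\cdots C_r^{k_r}W_r\tag{3}$$

in which the $C_i$ are simple cycles. Its *size* is the total length of the $W_i$ and $C_i$, regardless of the exponents. It is *proper* if no $C_i$ has delay 0. Such expressions are familiar as linear path schemes [LS]. Interchange arguments for composing affine maps appear in [KMS].

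Put $K=2\nu(\sigma+1)+2$, where $\sigma$ is the number of simple cycles of $G(S)$.

**Lemma 5.** *For every walk $P$ in the unrolled graph there is a walk $P'$ with the same ends and with $P'(\xi)\le P(\xi)$ for all $\xi$, such that every subwalk of $P'$ that avoids the low nodes has a presentation of size at most $K-2$.*

*Proof.* Consider the walks that have the same ends as $P$ and use each arc of $G(S)$ as often as $P$ does. They are finite in number and all have the same gain. Among those with the least constant term, let $P'$ be lexicographically least, for some fixed order of the arcs.

Suppose that $CXC$ is a subwalk of $P'$ that avoids the low nodes, with $C$ a simple cycle. Replacing it by $XCC$ or $CCX$ moves nodes by at most $|\delta(C)|\le\nu$ levels. All the new nodes have level at least 1, so both replacements exist in the unrolled graph.

The residues of $CX$ and $XC$ differ by a constant. If this constant were non-zero, one replacement would lower the constant term of $P'$. So it is zero, and lexicographic minimality gives both $CX\le XC$ and $XC\le CX$ as words. Thus the words commute. Since $C$ repeats no arc, $X$ is a power of $C$, possibly empty.

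Now read a subwalk that avoids the low nodes until a vertex first repeats. This gives a simple path $W_0$ and a simple cycle $C_1$. Take the longest power $C_1^{k_1}$ that occurs there, and continue in the same way. If $C_i=C_l$ for some $i<l$, the preceding paragraph shows that $C_i^{k_i}$ is followed by another $C_i$, contrary to its choice. So $r\le\sigma$, and the size bound follows. □

### 3.2 Constructing a Run

Let $C$ be a simple cycle at $v$ with delay 0 and gain greater than 1. Every run satisfies $v(t)\ge\varphi(C)$ at each level from which $C$ can be traversed. As in Shostak's extension, we record this hidden inequality. We add an arc $a_C$ from $v$ to $\bar v$, with delay 0 and residue $\xi-2\varphi(C)$, and give it a copy at each such level. This arc is its own mirror.

A *test walk* is a walk between two low nodes in the extended unrolled graph that has a proper presentation of size at most $2K+1$.

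**Lemma 6.** *Assume that $S$ has a run. Let $y$ be a real function on the low nodes with $y=y^*$. Then $y$ extends to a run if and only if*

$$y(q)\le P(y(p))\quad\text{for every test walk $P$ from $p$ to $q$.}\tag{4}$$

*Proof.* Necessity is clear. Assume (4). For any node $q$, let $g(q)$ be the infimum of $P(y(p))$ over all walks $P$ of the original unrolled graph from a low node $p$ to $q$. Let $\hat g(q)$ be the infimum over those walks that have a proper presentation of size at most $K$. The empty walk and (4) give $\hat g=y$ on the low nodes. Let $w$ be any solution.

*Claim 1:* $\min(g,w)=\min(\hat g,w)$.

Take a walk from a low node to $q$ whose value is less than $w(q)$. We must show that this value is at least $\hat g(q)$. We may assume that the walk is as in Lemma 5. Since $w$ is a solution, the value at every intermediate node is also less than $w$ there. This remains true whenever we lower the values.

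Cut the walk at its low nodes. Each segment has a presentation of size at most $K$, and we treat the segments in order. By induction, the value entering a segment at its low node $p$ is at least $y(p)$. Lower it to $y(p)$.

Let $C^k$ be the first block of the segment with $\delta(C)=0$. Let $P_0$ be the part of the segment before it, ending at the node $p_0$, and put $\xi=P_0(y(p))$. We show that $C(\xi)\ge\xi$.

- If $\gamma(C)\le1$, this follows from $\xi<w(p_0)\le C(w(p_0))$.
- If $\gamma(C)>1$, then $P_0a_CP_0^*$ is a test walk from $p$ to $\bar p$. For this walk (4) reads $-y(p)\le-P_0^{-1}(2\varphi(C)-\xi)$. This says that $\xi\ge\varphi(C)$, so $C(\xi)\ge\xi$.

Deleting the block therefore raises no value. After all such blocks have been deleted, the presentation is proper. So the value at the end of the segment is at least $\hat g$, which completes the induction.

*Claim 2:* $\hat g(q)>-\infty$ for all $q$.

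Otherwise there is a sequence of walks to $q$ whose values tend to $-\infty$. We may assume that they have the same start and the same $W_i$ and $C_i$, and that each exponent is constant or tends to infinity. Some exponent tends to infinity. The last block of this kind ends at a fixed node, and the values there tend to $-\infty$. Its cycle has negative delay, for otherwise the block would begin at a negative level.

A fixed number of further traversals of this cycle leads to a low node. The walks that stop there are test walks, and their values tend to $-\infty$. This contradicts (4).

The function $g$ satisfies all the arc inequalities of the original graph, with infinite values allowed. Hence so does $\min(g,w)$. By the two claims,

$$T(w)=\min(\hat g,w)$$

is a real solution, equal to $\min(y,w)$ on the low nodes. There we have $T(w)^*\ge y$. So the solution $w'=T(T(w)^*)$ equals $y$ on the low nodes, and $(w'+w'^*)/2$ is the required run. □

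Each test inequality follows from finitely many instances of (1). We obtain a compactness property: *if an LI(2) loop has a run, then a sequence $x(0),\dots,x(2n)$ extends to a run as soon as it extends to executions of every finite length.*

## 4 TERMINATION FROM A POLYHEDRON

Condition (4) involves finitely many unknowns but infinitely many inequalities. We group these inequalities into finitely many concave functions and analyse the functions in the first section. The second section solves the resulting system, and the third proves Theorem 2.

### 4.1 Pushing a Value through a Scheme

A *scheme* $\Sigma$ consists of a start node, an end node, and walks $W_0,C_1,\dots,C_r,W_r$. Here the $C_i$ are cycles, not necessarily simple, with $\delta(C_i)=\varepsilon_iN$ for some $N\ge1$ and signs $\varepsilon_i=\pm1$. The walks of $\Sigma$ are those of the form (3), with all $k_i\ge1$, that exist in the extended unrolled graph between the two nodes. Put

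$$f_\Sigma(\xi)=\inf\{P(\xi): P\text{ is a walk of }\Sigma\}.$$

The walks between two given nodes that have proper presentations of bounded size form a computable finite union of schemes. To see this, take $N=\nu!$, replace each simple cycle by its power of delay $\pm N$, and move the remaining copies into the $W_i$.

If $\Sigma$ has a walk, then $f_\Sigma$ is concave, non-decreasing and continuous from the right, possibly with the value $-\infty$. The mirror scheme $\Sigma^*$ satisfies

$$\eta\le f_\Sigma(\xi)\iff-\xi\le f_{\Sigma^*}(-\eta).\tag{5}$$

We change parameters by putting $j_0=0$ and $j_i=j_{i-1}+\varepsilon_ik_i$. The end node determines $j_r$, so a scheme with $r\le1$ has at most one walk.

Each arc has copies at all levels from some level on. A block therefore exists as soon as its first and last traversals do. Moreover, the position of $C_iW_iC_{i+1}$ depends only on $j_i$. Hence the walks of $\Sigma$ correspond to the integer vectors with

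$$j_i\ge b_i,\qquad \varepsilon_i(j_i-j_{i-1})\ge1,\tag{6}$$

for computable integers $b_i$.

Let $c_i$ be the residue of $C_i$ if $\varepsilon_i=1$, and its inverse if $\varepsilon_i=-1$. Define the *junctions*

$$J_i(\xi,j)=c_{i+1}^{-j}\bigl(W_i(c_i^{\,j}(\xi))\bigr),\qquad 1\le i<r .$$

The value of a walk at $\xi$ is computed by

$$\xi_1=W_0(\xi),\qquad \xi_{i+1}=J_i(\xi_i,j_i),\qquad \text{value}=W_r(c_r^{\,j_r}(\xi_r)).$$

We record two properties of a junction.

**(J1)** The difference $J_i(\xi,j+1)-J_i(\xi,j)$ has the sign of $D(c_i^{\,j}(\xi))$, where $D=c_{i+1}^{-1}\circ W_i\circ c_i-W_i$ is affine. The sequence $D(c_i^{\,j}(\xi))$ is constant or strictly monotone. So if $J_i(\xi,j-1)>J_i(\xi,j)\le J_i(\xi,j+1)$, then $j$ is the least minimizer of $J_i(\xi,\cdot)$ on all of $\mathbb Z$.

**(J2)** $J_i(\xi,j)$ is a sum of terms $(a\xi+b)\mu^j$ and $bj\mu^j$, with rational $a,b$ and rational $\mu>0$. The coefficient of $\xi$ is $\gamma(W_i)\mu_i^j$ for some $\mu_i>0$. Hence the limit $J_i(\xi,\infty)$ exists in $[-\infty,\infty]$. Where it is finite it equals $\alpha_i\xi+\beta_i$, for fixed rationals $\alpha_i\ge0$ and $\beta_i$.

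For rational $\xi$, these properties let us compute the limits as $j\to\pm\infty$ and the least minimizer, if there is one. So we can also compute

$$F_i(\xi)=\inf_{j\in\mathbb Z}J_i(\xi,j)\in\mathbb Q\cup\{-\infty\}.$$

We now allow $j_i=\infty$ for $1\le i<r$. A condition $\varepsilon_i(j_i-j_{i-1})\ge1$ that involves $\infty$ is deemed true in just two cases:

- $\varepsilon_i=-1$ and $j_{i-1}=\infty$;
- $\varepsilon_i=1$, $j_{i-1}$ is finite, and $j_i=\infty$.

A vector satisfying (6) in this sense is *valid*. Its value is computed as above, and the computation stops as soon as some $\xi_i$ is infinite.

*The value of a valid vector is at least $f_\Sigma(\xi)$.* Indeed, replace its last infinite entry by large integers. The resulting vectors are valid and their values converge to its value, so induction on the number of infinite entries applies.

The *contraction* $\Sigma_i$ is the scheme with $r-1$ blocks obtained by fixing $k_i=1$. The same argument shows that a valid vector with $j_{i-1},j_i$ finite and $k_i=1$ has value at least $f_{\Sigma_i}(\xi)$.

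Call a valid vector *special for $\xi$* if each $j_i$ with $1\le i<r$ is one of

$$b_i,\qquad\infty,\qquad\text{the least minimizer of }J_i(\xi_i,\cdot)\text{ on }\mathbb Z.\tag{7}$$

If the computation reaches $-\infty$, we require only that the remaining entries be finite.

**Lemma 7.** *For $r\ge2$, the number $f_\Sigma(\xi)$ is the minimum of the numbers $f_{\Sigma_i}(\xi)$ and the values of the special vectors.*

*Proof.* Take a walk whose value is less than every $f_{\Sigma_i}(\xi)$. We modify $j_1,\dots,j_{r-1}$ in turn.

With the other entries fixed, the permitted values of $j_i$ form an interval of integers that is bounded below, together with $\infty$ if the interval is unbounded above. Replace $j_i$ by the least permitted minimizer of $J_i(\xi_i,\cdot)$. The later entries are still finite, so the value is an increasing function of $\xi_{i+1}$ and does not rise.

The new $j_i$ cannot make $k_i$ or $k_{i+1}$ equal to 1, since the value is less than that of every contraction. So it is $b_i$, or $\infty$, or an interior point of the interval. In the last case (J1) applies. We end with a special vector of no larger value. The special vectors have only finitely many values, and the lemma follows. □

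For a concave non-decreasing function $f$ that is finite somewhere, put

$$L=\inf\{\xi:f(\xi)>-\infty\},\qquad U=\sup f.$$

A *piece* of $f$ is an affine function that agrees with $f$ on an interval of positive length. We call $f$ *tame* if it consists of finitely many rational pieces on every interval, bounded or not, on which its slopes stay in a compact subset of $(0,\infty)$.

**Lemma 8.** *Let $\Sigma$ be a scheme and $f=f_\Sigma$.*

*(a) For rational $\xi$, the value $f(\xi)$ is rational or infinite, and it can be computed.*

*(b) If $f$ is finite somewhere, then $f$ is tame.*

*(c) If $f$ is finite somewhere, then $L$ and $U$ are rational or infinite, and they can be computed.*

*Proof.* (a) Use Lemma 7 and induction on $r$. There are at most $3^{r-1}$ sequences of choices (7) to try. When a sequence reaches $-\infty$, the existence of the remaining entries is a system of integer difference constraints.

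(b) A *pattern* consists of a scheme obtained from $\Sigma$ by contractions, together with one of the three options (7) at each of its junctions. A pattern defines a partial function $\Phi$, whose domain is the set of $\xi$ for which the options exist and all intermediate values are finite. There are finitely many patterns. By Lemma 7, every finite value $f(\xi)$ equals $\Phi(\xi)$ for some pattern.

Fix a pattern. If it uses the option $\infty$ at a junction with $\alpha_i=0$, then $\Phi$ is a rational constant. Otherwise, at each $\xi$ in its domain, every junction applies a rational affine map of positive slope. Let $\ell_\xi$ be the composite map, so that $\Phi(\xi)=\ell_\xi(\xi)$.

Let $\xi<\xi'$. The intermediate values for $\xi$ are smaller than those for $\xi'$. The options $b_i$ and $\infty$ apply the same map in both cases. So does the third option if $\mu_i=1$, since the lines $J_i(\cdot,j)$ are then parallel. If $\mu_i\ne1$, the minimizing line for the larger argument is either the same line or one whose slope is smaller by a factor of at least $\max(\mu_i,1/\mu_i)$. Hence either $\ell_\xi=\ell_{\xi'}$, or the slope falls by at least a fixed factor greater than 1.

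The graph of $f$ is thus covered by countably many rational lines, and only finitely many of them have slopes in any compact subset of $(0,\infty)$. A line that meets the graph of a concave function in three points is a piece. So on an interval as in the definition of tameness, finitely many rational pieces cover all but countably many points. By continuity they cover all of them.

(c) Suppose that $U$ is finite. Some pattern satisfies $\Phi(\xi)=f(\xi)$ along an increasing sequence $\xi\to\infty$. The intermediate values are non-decreasing along this sequence. Let $i$ be the first junction whose output stays bounded; its input tends to infinity.

The option used there cannot be $b_i$. If it is $\infty$, the output is $\beta_i$. If it is the third option, the output tends to $\eta=\sup F_i$. The identity $F_i\circ c_i=c_{i+1}\circ F_i$ gives $c_{i+1}(\eta)=\eta$. The map $c_{i+1}$ is not the identity, for then $J_i(\xi,\cdot)$ would be constant or strictly monotone and would have no least minimizer. So $\eta$ is the unique fixed point of $c_{i+1}$.

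Each later junction applies $J_l(\cdot,b_l)$, the map $\xi\mapsto\alpha_l\xi+\beta_l$, or $F_l$. These maps are concave and non-decreasing, so they commute with bounded increasing limits of points at which they are finite. Therefore $U$ lies in a finite set of rationals, which we can compute by trying all patterns and all $i$.

By (5), $f_{\Sigma^*}(-\eta)>-\infty$ holds for $\eta<U$ and fails for $\eta>U$. We test one rational $\eta$ in each interval, bounded or not, into which the finite set divides the line. This identifies $U$, or shows that $U=\infty$. Finally, (5) gives $L=-\sup f_{\Sigma^*}$. □

For the functions in (b), every $\xi>L$ lies on a piece. Indeed, either the right derivative at $\xi$ is positive and tameness applies, or $f=U$ from $\xi$ on. All the pieces are rational, and they can be enumerated by evaluating $f$ at triples of rational points.

### 4.2 Finite Systems with Concave Constraints

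Let $f_1,\dots,f_s$ be functions as in Lemma 8(b), with bounds $L_e$ and $U_e$. Let $R$ be a polyhedron with distinct coordinates $\xi_e,\eta_e$ for $1\le e\le s$, and possibly further coordinates. A point of $R$ is *good* if $\eta_e\le f_e(\xi_e)$ for all $e$. A *piece inequality* is an inequality $\eta_e\le\ell(\xi_e)$, where $\ell$ is a piece of $f_e$. Good points satisfy all piece inequalities.

**Lemma 9.** *Suppose that $\xi_e>L_e$ and $\eta_e<U_e$ hold throughout $R$, for all $e$.*

*(a) If every finite set of piece inequalities is satisfied by some point of $R$, then $R$ has a good point.*

*(b) If $R$ is rational and has a good point, then it has a rational good point.*

*Proof.* (a) We use induction on $s$; the case $s=0$ is trivial. Projecting, we may assume that there are no further coordinates. Enumerate the piece inequalities, and let $z^k\in R$ satisfy the first $k$ of them. In discussing a single function we omit the index $e$.

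*Case 1: a subsequence converges to a point $z$.* The point $z$ lies in the closure of $R$ and satisfies all piece inequalities. Hence $z_\eta\le f(z_\xi)$; when $z_\xi=L$ this uses continuity from the right. At most two piece inequalities for each function are tight at $z$. Choose $y\in R$ satisfying all of these, and put $\Delta=y-z$. Then $z+\epsilon\Delta\in R$ for $0<\epsilon\le1$. We show that this point is good for small $\epsilon$.

If $z_\eta<f(z_\xi)$, this follows by continuity. Otherwise let $\gamma$ be the one-sided derivative of $f$ at $z_\xi$ on the side of $y_\xi$, taking the right side if $\Delta_\xi=0$.

- If $0<\gamma<\infty$, then on that side $f$ agrees near $z_\xi$ with a piece whose inequality is tight at $z$ and holds at $y$.
- If $\gamma=\infty$, then $z_\xi=L$, and so $\Delta_\xi>0$.
- If $\gamma=0$, then $z_\eta=U$, and so $\Delta_\eta<0$.

In each case the constraint holds for small $\epsilon$.

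*Case 2: $\|z^k\|\to\infty$.* Let $d$ be a limit point of $z^k/\|z^k\|$. Then $R+Md\subseteq R$ for all $M\ge0$, and $d_\eta\le\gamma d_\xi$ for the slope $\gamma$ of every piece.

Drop each function for which $(d_\xi,d_\eta)\ne0$; there is at least one. If it has a piece whose slope satisfies $d_\eta=\gamma d_\xi$, add the inequality of that piece to $R$. By induction, the new polyhedron has a point $y$ that satisfies the constraints of the remaining functions. So does $y+Md$. We check the dropped constraints at $y+Md$ for large $M$.

If $d_\xi=0$, then $d_\eta<0$ and $f(y_\xi)$ is finite, which suffices. Otherwise let $\gamma$ be the limiting slope of $f$ in the direction of $d_\xi$. (If $d_\xi<0$, then $L=-\infty$.) Passing to the limit over the pieces shows that $\gamma$ is finite and $d_\eta\le\gamma d_\xi$.

- If the inequality is strict, the constraint holds for large $M$.
- If equality holds and $\gamma>0$, then $f$ eventually agrees with a piece of slope $\gamma$, and we added the inequality of that piece.
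- If equality holds and $\gamma=0$, then $d_\eta=0$ and $f(y_\xi+Md_\xi)\to U>y_\eta$.

Thus $y+Md$ is good for large $M$.

(b) Take a good point. A constraint that is strict there holds in a neighbourhood. If $\eta=f(\xi)$ there, then $f(\xi)<U$ and $\xi>L$, so both one-sided derivatives are positive and finite. Near $\xi$ the function is then the minimum of at most two rational pieces. So the good points agree locally with a rational polyhedron, and in such a polyhedron the rational points are dense. □

**Algorithm 2** *(The Two Searches).* The input is a rational polyhedron $R$ and schemes for $f_1,\dots,f_s$. The algorithm returns a rational good point, or reports that there is no real one.

*Step 1.* [No functions?] If $s=0$, solve the linear system and stop.

*Step 2.* [Left boundaries.] For each $e$ with $L_e$ and $f_e(L_e)$ finite, call the algorithm recursively, with $f_e$ replaced by the linear conditions $\xi_e=L_e$ and $\eta_e\le f_e(L_e)$.

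*Step 3.* [Upper boundaries.] For each $e$ with $U_e$ finite, use (5) to write $U_e\le f_e(\xi_e)$ as a linear condition on $\xi_e$, or to find that it is impossible. Unless it is impossible, call the algorithm recursively, with $f_e$ replaced by this condition and $\eta_e=U_e$. If any call in Step 2 or 3 returns a point, return that point and stop.

*Step 4.* [Interior.] Add $\xi_e>L_e$ and $\eta_e<U_e$ to $R$ for all $e$. Alternate between two searches. The first tests rational points, and returns one when it is good. The second adds the piece inequalities one by one, and reports failure when the linear system becomes infeasible. □

Every good point falls under Step 2, 3 or 4. All the operations are effective by Lemma 8. By Lemma 9, one of the two searches in Step 4 halts. So the algorithm is correct and always halts.

### 4.3 Deciding Termination

*Proof of Theorem 2.* Run Algorithm 1. If $S$ terminates, it terminates from $Q$. Otherwise $S$ has a rational run $w$.

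List finitely many schemes whose walks are exactly the test walks, and discard the empty ones. If $\Sigma_e$ leads from $p_e$ to $q_e$, then $f_{\Sigma_e}$ is finite at $w(p_e)$. So Lemma 8 applies in full.

Let $R$ have as coordinates a function $y$ on the low nodes and a pair $\xi_e,\eta_e$ for each scheme. Its constraints are that $y=y^*$, that the level-0 part of $y$ lies in $Q$, and that $\xi_e=y(p_e)$ and $\eta_e=y(q_e)$. By Lemma 6, a run starts in $Q$ if and only if $R$ has a good point. Algorithm 2 decides this.

If there is a good point, we obtain a rational one. Lemma 8(a) then shows that the function $\hat g$ in the proof of Lemma 6 is rational wherever it is finite. Since $w$ is rational, the run constructed in that proof is rational. □

## 5 SYSTEMS IN HIGHER DIMENSIONS

We first prove a satisfiability criterion for arbitrary countable systems. We then combine it with the sorting lemma to obtain Theorem 3.

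### 5.1 A Criterion for Countable Systems

Consider an LI(2) system with countably many real unknowns. Form its graph as in Section 1.2, with one node for each literal. Let $f_{pq}(\xi)$ be the infimum of $P(\xi)$ over all walks from $p$ to $q$, and put

$$U(q)=\inf_p\,\sup_\xi f_{pq}(\xi),\qquad L(q)=-U(\bar q).$$

**Theorem 5.** *The system is satisfiable if and only if, for every node $q$, some real number lies between $L(q)$ and $U(q)$ inclusive.*

*Proof.* Every satisfying assignment obeys these bounds. For the converse, let $I(q)$ be the open interval $(L(q),U(q))$ if $L(q)<U(q)$, and the single point $U(q)$ otherwise.

For a walk $P$ from $p$ to $q$, concatenation gives $U(q)\le P(U(p))$. The same fact for $P^*$ gives $L(q)\le P(L(p))$. The mirror relation (5) holds here too, and it shows that $f_{pq}(\xi)>-\infty$ for $\xi>L(p)$.

We claim that *for $\xi\in I(p)$ there is an $\eta\in I(q)$ with $\eta\le f_{pq}(\xi)$.* If $I(p)$ is a point, then $f_{pq}(\xi)\ge U(q)$. Otherwise $f_{pq}$ exceeds $-\infty$ and is at least $L(q)$ on $(L(p),\infty)$. So the claim can fail only if $f_{pq}(\xi)=L(q)<U(q)$. But then $f_{pq}$ is constant on $(L(p),\xi]$, and by concavity on all of $(L(p),\infty)$. This gives $U(q)\le L(q)$, a contradiction. By mirroring, for each $\eta\in I(q)$ there is also a $\xi\in I(p)$ with $\eta\le f_{pq}(\xi)$.

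Next, every $\xi\in I(p)$ satisfies $\xi\le C(\xi)$ for each cycle $C$ at $p$. Indeed, the powers of $C$ give $U(p)\le\varphi(C)$ if $\gamma(C)<1$, and by mirroring $L(p)\ge\varphi(C)$ if $\gamma(C)>1$. A residue $\xi+c$ with $c<0$ would give $U(p)=-\infty$.

We now assign values one node at a time, as in [S, AS]. We keep $w(p)\in I(p)$, and $w(q)\le f_{pq}(w(p))$ for all assigned $p,q$. The next value must lie in its interval $I$ and in finitely many closed half-lines. Each half-line meets $I$ by the claim. An upper and a lower half-line meet each other, because the walks that define them concatenate to walks between assigned nodes. Finitely many intervals that meet pairwise have a common point, so the construction continues and yields a solution $w$. Then $(w+w^*)/2$ satisfies the system. □

### 5.2 Periodic Systems

For a periodic system on $\mathbb Z^d$ the delays are vectors, and $U(v,z)=U(v)$ does not depend on $z$. There is no boundary, so every interchange in the proof of Lemma 5 is permitted. Thus each walk may be replaced by one with a presentation of size at most $K$.

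Define real powers of a residue by $C^k(\xi)=\varphi(C)+\gamma(C)^k(\xi-\varphi(C))$ when $\gamma(C)\ne1$, and by $C^k(\xi)=\xi+kc$ when $C(\xi)=\xi+c$. Let $E_v(\beta)$ be the following statement:

> There is an $M$ such that, for every $\xi$, some presentation (3) of size at most $K$ that ends at $v$, with real exponents $k_i\ge0$, satisfies $\|\sum_i k_i\delta(C_i)\|\le M$ and has value at most $\beta$ at $\xi$.

**Lemma 10.** $U(v)=\inf\{\beta:E_v(\beta)\}$.

*Proof.* If $\beta>U(v)$, there is one start node from which, for every $\xi$, some walk to $(v,0)$ has value less than $\beta$. Sorting these walks gives $E_v(\beta)$.

Conversely, assume $E_v(\beta)$. For a fixed argument, $C^k(\xi)$ is monotone in $k$. So we can round the exponents from left to right, each up or down, without raising the value. The resulting walks have bounded delay. When they are placed so as to end at $(v,0)$, they have only finitely many start nodes. One such node $p$ serves for arbitrarily large $\xi$, so $f_{p,(v,0)}\le\beta$ everywhere. Hence $U(v)\le\beta$. □

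*Proof of Theorem 3.* Apart from the exponents there are finitely many presentations of size at most $K$. So $E_v(\beta)$ is a computable first-order formula over $(\mathbb R,+,\cdot,<,\exp)$. By Lemma 10 and Theorem 5, satisfiability is expressed by a sentence over this structure. Macintyre and Wilkie [MW] proved that its theory is decidable if Schanuel's conjecture holds. □

To see the role of number theory, take rationals $a,b,c,d>1$. On $\mathbb Z^2$ impose $x\ge0$, $y\ge0$, $x+y\ge1$, and

$$x(z+e_1)=ax(z),\quad x(z+e_2)=bx(z),\quad y(z+e_1)=y(z)/c,\quad y(z+e_2)=y(z)/d.$$

If $(\log a,\log b)$ and $(\log c,\log d)$ are parallel, then $x(0)=y(0)=1$ gives a solution. If they are not, both $x$ and $y$ tend to 0 along some integer direction, and there is no solution. An algorithm for $d=2$ in Theorem 3 would therefore decide the equation $\log a\log d=\log b\log c$. No unconditional procedure for this equation is known; the four exponentials conjecture would supply one.

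## 6 CONCLUSIONS

For loops over the reals and the rationals, the step from three variables per inequality to two changes the termination problem substantially. Termination from all states drops from coNP-complete to polynomial time. Termination from given initial conditions becomes decidable, although the set of states that start a run need not be a polyhedron.

Several questions remain. Algorithm 2 contains unbounded searches, and the complexity of the problem in Theorem 2 is undetermined. We have not treated strict inequalities in the loop body, or the question whether one given state can reach another. Over the integers, even loops with one variable lead to open questions of Collatz type [C]. Finally, the suggestion in [AS] of admitting a fixed number of general inequalities also makes sense for loops, and our proofs do not cover it.

## REFERENCES

[AS] Aspvall, B., and Y. Shiloach, "A polynomial time algorithm for solving systems of linear inequalities with two variables per inequality," Report STAN-CS-79-703, Stanford University (1979); *SIAM J. Comput.* **9** (1980), 827–845.

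[B] Braverman, M., "Termination of integer linear programs," *Proc. CAV* (2006).

[BGOW] Ben-Amram, A. M., S. Genaim, J. Ouaknine, and J. Worrell, "Termination analysis of linear-constraint programs," arXiv:2509.06752 (2025).

[BIK] Bozga, M., R. Iosif, and F. Konečný, "Deciding conditional termination," *Log. Methods Comput. Sci.* **10** (2014).

[C] Carelli, M., "Loop termination and generalized Collatz sequences," *Proc. ICALP* (2026).

[CM] Cohen, E., and N. Megiddo, "Strongly polynomial-time and NC algorithms for detecting cycles in periodic graphs," *J. ACM* **40** (1993).

[GK] Goliasova, D., and T. Karimov, "On deciding the constraint loop problem in dimension two," arXiv:2610.40378 (2026).

[GLOW] Guilmant, Q., E. Lefaucheux, J. Ouaknine, and J. Worrell, "The 2-dimensional constraint loop problem is decidable," arXiv:2405.12992 (2024).

[HMNT] Hochbaum, D. S., N. Megiddo, J. Naor, and A. Tamir, "Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality," *Math. Programming* **62** (1993).

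[K] Khachiyan, L. G., "A polynomial algorithm in linear programming," *Soviet Math. Dokl.* **20** (1979).

[KMS] Kawase, Y., K. Makino, and K. Seimi, "Optimal composition ordering problems for piecewise linear functions," *Algorithmica* **80** (2018).

[KMW] Karp, R. M., R. E. Miller, and S. Winograd, "The organization of computations for uniform recurrence equations," *J. ACM* **14** (1967).

[KOW] Karimov, T., J. Ouaknine, and J. Worrell, "Termination is decidable for linear constraint loops over the reals," arXiv:2612.11770 (2026).

[LH] Leike, J., and M. Heizmann, "Geometric nontermination arguments," arXiv:1609.05207 (2016).

[LS] Leroux, J., and G. Sutre, "On flatness for 2-dimensional vector addition systems with states," *Proc. CONCUR* (2004).

[MW] Macintyre, A., and A. J. Wilkie, "On the decidability of the real exponential field," in *Kreiseliana*, A K Peters (1996).

[S] Shostak, R., "Deciding linear inequalities by computing loop residues," *J. ACM* **28** (1981).

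[T] Tiwari, A., "Termination of linear programs," *Proc. CAV* (2004).

[X] "On the termination of linear constraint loops," arXiv:2612.20477 (2026).
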